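\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\boldsymbol X}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wh}{\widehat}

\title{\bf Rough links in sparse partial linear functional single-index regression: exact criteria for root-$n$ estimation when the curves have independent innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $Y=\X^\top\beta+m(\langle\theta,\cX\rangle)+\varepsilon$ when the link $m$ is only square integrable, or H\"older of order below $1/2$. The scalar covariates $\X$ are bounded and depend on the curve $\cX$ in an unknown way. The curve is nondegenerate Gaussian or, more generally, has independent innovations with smooth positive densities in a known basis.

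For a fixed number of covariates, $\beta$ is root-$n$ estimable, uniformly over all directions and links and over nearby designs, if and only if no nontrivial linear combination of the entries of $\E(\X|\cX)$ is a limit of sums of two ridge functions. Otherwise, with square integrable links, even uniform consistency is impossible. For Gaussian curves and errors we find the exact local minimax covariance at a smooth nonconstant link. It is an instrumental variables bound, in general larger than the semiparametric one.

For a fixed law with a nonconstant link, a well-conditioned residual covariance and $s$ nonzero coefficients above a known threshold, one procedure selects the relevant covariates among up to $e^{\sqrt n}$ candidates. It attains the root-$n$ rate unless $\theta$ is, up to sign, one of at most $s$ directions. For Gaussian curves, a fixed number of covariates and an open dense set of designs, two noisy values of each curve suffice for the root-$n$ rate.
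\end{abstract}

\noindent\textit{Keywords:} Functional data analysis; Functional single-index model; Variable selection; Local minimax risk; Ridge functions; Semiparametrics

\section{Introduction}

Many data sets pair a curve with a long list of scalar measurements. The functional partial linear single-index model (Wang, Feng and Chen 2016) lets the scalars act linearly and the curve act through one unknown projection. Its sparse version is due to Novo, Aneiros and Vieu (2021). Their aim was to select and estimate the linear coefficients as accurately as in an ordinary linear model. Their results concern $p=o(n^{1/2})$ covariates and a local minimizer whose direction lies within $o(1/n)$ of the true one. The regressions of the response and of every covariate on the index are assumed to be H\"older continuous. When the small-ball probability of the index is proportional to the radius, their bandwidth conditions require an exponent above $1/2$.

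Smoothness plays the same role in the multivariate theory (Robinson 1988; Carroll et al.\ 1997; Wang et al.\ 2010). In the worst case it cannot be dropped (Ritov and Bickel 1990; Robins and Ritov 1997; Robins et al.\ 2009). Recent results for general learners replace it by approximation errors of the nuisance functions (Gu 2026; Hu and Simchi-Levi 2026), which need not be small for a rough link. Such worst-case bounds do not say which joint laws of the predictors cause the difficulty, or what can be achieved at the others.

We answer these questions for bounded scalar covariates and for curves with independent, smoothly distributed innovations. This class contains every nondegenerate Gaussian curve. There are three main results.
\begin{enumerate}
\item[i)] For fixed $p$, and links that are square integrable or H\"older of order below $1/2$, we give necessary and sufficient conditions for root-$n$ estimation uniformly near a given design. With an arbitrary direction, the only obstruction is that some combination of the entries of $\E(\X|\cX)$ is a limit of sums of two ridge functions. Near a given direction, the only obstruction is that some combination is a function of that index (Theorem \ref{t:crit}).
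\item[ii)] For Gaussian curves and errors we compute the local minimax risk over these classes at a smooth nonconstant link. The variation of $\X$ given the curve contributes no information (Theorem \ref{t:info}).
\item[iii)] At a fixed law with $s$ relevant covariates, at most $s$ pairs of opposite directions are exceptional. Outside them one procedure is selection consistent and root-$n$ consistent for every nonconstant square integrable link, with $\log p\le\sqrt n$. It needs a well-conditioned residual covariance and a lower bound on the nonzero coefficients (Theorem \ref{t:all}).
\end{enumerate}

Two facts explain these results. A rough function of the index can imitate an unobserved confounder, so the exogeneity of $\X$ is of no use. On the other hand, the index restriction makes certain functions of the curve valid instruments, whatever the link. Finitely many coefficients of the curve are enough to build them.

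Several ingredients are classical. Identification through a nonlinear first stage appears in Escanciano, Jacho-Ch\'avez and Lewbel (2016) and in Gao and Wang (2023). Averaged first and second derivatives were used to find indices by H\"ardle and Stoker (1989), Li (1992) and Dalalyan, Juditsky and Spokoiny (2008); for Gaussian curves see Balasubramanian, M\"uller and Sriperumbudur (2022). For inverse density weighting see Lewbel and Schennach (2007), and for differential equations describing sums of ridge functions see Diaconis and Shahshahani (1984). Our $\ell_1$ step follows Cand\`es and Tao (2007) and Gautier and Tsybakov (2011). The lower bounds use random perturbations in the manner of Robins et al.\ (2009).

Section \ref{s:model} presents the model and Section \ref{s:est} the estimators. The results are stated in Section \ref{s:theory} and illustrated in Section \ref{s:ex}. Proofs and technical lemmas are in the appendices.

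\section{The model}\label{s:model}

We observe $n$ independent copies of $(Y,\X,\cX)$, where
\begin{equation}\label{model}
Y=\X^\top\beta+m(U_\theta)+\varepsilon,\qquad U_\theta=\langle\theta,\cX\rangle,\qquad \E(\varepsilon|\X,\cX)=0.
\end{equation}
Here $\X=(X_1,\dots,X_p)^\top$, the curve $\cX$ takes values in an infinite-dimensional separable Hilbert space $\mathcal H$, and $\theta$ belongs to its unit sphere $\mathbb S$. The link $m$ is measurable. We write $S=\{j:\beta_j\ne0\}$, $s=\operatorname{card}(S)$ and $R=Y-\X^\top\beta$.

The law $P$ of $(\X,\cX)$ is called the \emph{design}, and it is unknown. Put
\[
g=\E(\X|\cX),\qquad \Sigma=\E\Var(\X|\cX),\qquad G_\theta=\E\Var(g|U_\theta).
\]
The matrix that governs the results of Novo et al.\ (2021) is $\E\Var(\X|U_\theta)=\Sigma+G_\theta$. Its two summands will behave very differently.

A \emph{ridge function} is a function of one linear form. We denote by $\mathcal R_2$ the closure in $L^2$ of the set of variables $f_1(U_{\theta_1})+f_2(U_{\theta_2})$, with $\theta_1,\theta_2\in\mathbb S$ and $f_1,f_2$ bounded and measurable.

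\section{The minimum distance estimators}\label{s:est}

\subsection{Some initial notation}

The estimators use the curve through a summary $\xi\in\R^d$, $d\ge2$, with unknown density $q$. The main example is $\xi^{(d)}=(\langle e_k,\cX\rangle)_{k\le d}$, for a known orthonormal basis $(e_k)$. Let $n_1=\lfloor n/2\rfloor$. Let $\wh q$ be the kernel estimator of $q$ computed from the observations $i>n_1$, with bandwidth $h=n^{-1/(2d+1)}$. Its kernel $K$ is Lipschitz, is supported in the unit ball, integrates to one and has vanishing moments of orders $1,\dots,d$.

Take nonzero $C^2$ test functions $\psi_1,\dots,\psi_L$ supported in a compact set $\Omega\subset\R^d$. Define the $d\times(d+1)$ matrices
\[
\Psi_l=\Big(\frac{\nabla\psi_l}{\sup\|\nabla\psi_l\|},\ \frac{\nabla^2\psi_l}{\sup\|\nabla^2\psi_l\|}\Big),
\]
where $\|\cdot\|$ is the Euclidean or Frobenius norm. For a real variable $Z$ put
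\[
M_l(Z)=\int\E(Z|\xi=x)\Psi_l(x)\,dx,\qquad
\wh M_l(Z)=\frac1{n_1}\sum_{i\le n_1}\frac{Z_i\Psi_l(\xi_i)}{\wh q(\xi_i)},
\]
with the convention $1/0=0$. Write $M_l=(A_l,B_l)$, where $A_l$ is the first column and $B_l$ is symmetric.

For a unit vector $v$ or a plane $E$, let $J_v$ or $J_E$ be the projection onto its orthogonal complement. Let $\mathcal V$ be a closed set of unit vectors of $\R^d$, and let $\mathcal V_n\subset\mathcal V$ be a $1/n$-net with $O(n^{d-1})$ points. We shall use the whole sphere and the caps $\mathcal V(v,\rho)=\{v':\|J_{v'}-J_v\|\le\rho\}$.

A \emph{frame} is a triple $(E,v,v')$, where $E$ is a two-dimensional subspace and $v,v'\in\mathcal V\cap E$. The frames form a compact set. Given a frame, $w$ and $w'$ denote unit vectors of $E$ orthogonal to $v$ and $v'$ respectively. For $b\in\R^p$ define
\[
N(b)=\min_{(E,v,v')}\ \max_{l\le L}\ \max\big\{\|J_EA_l(\X^\top b)\|,\ |w^\top B_l(\X^\top b)w'|\big\}.
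\]
Define $\wh N$ in the same way from the $\wh M_l$.

\subsection{The estimators}

If $\E(Z|\xi=x)$ is a function of $v^\top x$, then $J_vM_l(Z)=0$. This follows by integrating along lines orthogonal to $v$, and it needs no smoothness. It suggests the criterion
\[
\mathcal Q(b,v)=\max_{l\le L}\|J_v\wh M_l(Y-\X^\top b)\|.
\]
The estimator $\wh\beta^{\rm md}$ minimizes $\mathcal Q$ over $\R^p\times\mathcal V_n$. The sparse estimator $\wh\beta^{\rm sp}$ minimizes $\|b\|_1$ subject to $\min_{v\in\mathcal V_n}\mathcal Q(b,v)\le\lambda_n$. Each is computed by solving $O(n^{d-1})$ convex programs.

A third estimator, $\wh\beta^{\rm ad}$, chooses the summary from the data. For each $d$, let $\psi_1,\psi_2,\dots$ enumerate the rational translates and dilates of one smooth compactly supported density on $\R^d$. A distribution that vanishes on all of them is zero. A \emph{level} $(d,L)$ uses $\xi^{(d)}$ and the first $L$ of these functions. The levels are numbered $k=1,2,\dots$ in any fixed way. Also let $\phi_1=1,\phi_2,\dots$ enumerate the functions $\cos\langle\omega,\cdot\rangle$ and $\sin\langle\omega,\cdot\rangle$, where $\omega$ is a finite rational combination of the $e_k$. Their span is dense in $L^2$ of the law of $\cX$.

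\begin{enumerate}
\item Regress $Y$ on $\X$ and on $\phi_l(\cX)$, $l\le\log n$, by least squares. Constrain the coefficient of $\X$ by $\|b\|_1\le\log n$, and call it $\widetilde\beta$. For a threshold $t_0$, put $\wh S=\{j:|\widetilde\beta_j|>t_0\}$. The other coefficients are set to zero, and from now on $\X$ and $\widetilde\beta$ are restricted to $\wh S$.
\item Let $\wh c_l=\wh{\Cov}(\X,\phi_l(\cX))$ be the sample covariances. Let $\wh\Pi$ project onto the eigenvectors of $\sum_{l\le n}4^{-l}\wh c_l\wh c_l^\top$ with eigenvalue at most $n^{-1/2}$.
\item At level $k=(d,L)$, let $\widetilde\sigma_k$ and $\widetilde v_k$ be the largest singular value and a leading left singular vector of $(\wh M_1,\dots,\wh M_L)(Y-\X^\top\widetilde\beta)$. Take $\mathcal V=\mathcal V(\widetilde v_k,1/(2L))$. Let $\wh\beta_k$ minimize, over $b$ and $v\in\mathcal V_n$,
\[
\mathcal Q^+(b,v)=\mathcal Q(b,v)+\|\wh\Pi\,\wh{\Cov}(\X,Y-\X^\top b)\|.
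\]
Put $\wh\kappa_k=\min_{\|b\|_\infty=1}\{\wh N(b)+\|\wh\Pi\,\wh{\Var}(\X)b\|\}$.
\item Let $\wh k$ maximize $2^{-k}\min(1,\widetilde\sigma_k,\wh\kappa_k)$ over $k\le\log n$, and set $\wh\beta^{\rm ad}=\wh\beta_{\wh k}$.
\end{enumerate}
The second step finds the combinations of covariates whose mean does not depend on the curve. These serve as their own instruments.

\section{Asymptotic theory}\label{s:theory}

\subsection{Some additional notation}

\begin{itemize}
\item The strength of the design is measured by
\[
\kappa=\min\{N(b):\|b\|_\infty=1\},\qquad
\kappa_S=\min\{N(b):\|b\|_\infty=1,\ \|b_{S^c}\|_1\le\|b_S\|_1\}.
\]
\item For $\alpha>0$ we put $\|m\|_{(\alpha)}=\sup|m|+\sup_{u\ne u'}|m(u)-m(u')|/|u-u'|^\alpha$. The value $\alpha=0$ stands for no smoothness: $\|m\|_{(0)}^2=\E\,m(U_\theta)^2$.
\item Given a design $P_0$, the set $\mathcal D(\epsilon)$ consists of the designs with the same law of $\cX$, with $\X\in[-1,1]^p$, and within total variation distance $\epsilon$ of $P_0$. We write $g_0$ for the function $g$ of $P_0$.
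\item $\mathcal P_\alpha(\Theta,\epsilon)$ is the set of laws (\ref{model}) with $P\in\mathcal D(\epsilon)$, $\beta\in\R^p$, $\theta\in\Theta$, $\|m\|_{(\alpha)}\le1$, and $\varepsilon\sim\mathrm N(0,1)$ independent of $(\X,\cX)$.
\item We call $\beta$ \emph{root-$n$ estimable} over a set of laws if some estimator satisfies $\wh\beta-\beta=O_p(n^{-1/2})$ uniformly over that set.
\end{itemize}
The letters $c,C$ denote positive constants, and $\|\cdot\|_{L^2}$ is the norm of random variables.

\subsection{Assumptions}

\begin{description}
\item[\textit{Condition (X) on the scalar covariates.}] $|X_j|\le1$ for all $j$.
\item[\textit{Condition (C) on the curve.}] $\E\|\cX\|^2<\infty$, and the covariance operator is injective. Let $\zeta_k$ be the residual of the linear regression of $\langle e_k,\cX\rangle$ on $1,\langle e_1,\cX\rangle,\dots,\langle e_{k-1},\cX\rangle$. These innovations are independent, and each has a positive, bounded, $C^\infty$ density on $\R$.
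\item[\textit{Condition (S) on the summary.}] The dimension $d$ and the set $\Omega$ are fixed. We have $U_\theta=\tau v^\top\xi+\zeta$, with $\tau\in\R$, $v\in\mathcal V$ and $\zeta$ independent of $\xi$. The density $q$ is at least $c$ on $\Omega$, and its derivatives of orders $0,\dots,d+1$ are bounded by $C$ within distance one of $\Omega$. Finally, $\E(\varepsilon|\xi)=0$ and $\E R^2\le C$.
\end{description}

\begin{remark}\label{r:ass}
Condition (C) holds in every basis for a Gaussian curve with injective covariance. It also holds when the coefficients in a known basis are independent, with densities as above. The densities and the covariance need not be known. Bounded curves are excluded, so our assumptions and those of Novo et al.\ (2021) are not nested.

Under (C) we have $U_\theta=\E U_\theta+\sum_k\tau_k(\theta)\zeta_k$. The $\tau_k$ are continuous linear forms that do not all vanish at any $\theta\ne0$. Hence $U_\theta$ has a bounded density. Also, $\xi^{(d)}$ is an invertible affine image of $(\zeta_1,\dots,\zeta_d)$, so it meets the requirements of (S) on $U_\theta$ and $q$ for some unit vector $v=v_d(\theta)$. For large $d$ we have $\tau\ne0$. Then $v_d(\theta)$ is determined up to sign and is locally continuous in $\theta$.
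\end{remark}

\subsection{Results}

We begin with the rates obtained from a given summary. Here the last equation of (\ref{model}) is needed only in the weaker form given in (S), so $\X$ may be endogenous.

\begin{theorem}\label{t:rate}
Assume (X) and (S). The following statements hold uniformly over the laws that satisfy their conditions with the same constants and rates.
\begin{enumerate}
\item[(a)] If $p$ and $L$ are fixed and $\kappa\ge c$, then $\wh\beta^{\rm md}-\beta=O_p(n^{-1/2})$.
\item[(b)] Let $p$, $L$ and $s\ge1$ depend on $n$. Suppose that $\lambda_n\sqrt{n/\log(2L)}\to\infty$ and $s\sqrt{\log(2pL)/n}=o(\kappa_S)$. Then, with probability tending to one,
\[
\|\wh\beta^{\rm sp}-\beta\|_\infty\le4\lambda_n/\kappa_S,\qquad
\|\wh\beta^{\rm sp}-\beta\|\le4\sqrt{2s}\,\lambda_n/\kappa_S.
\]
On this event $\{j:|\wh\beta^{\rm sp}_j|>t_n\}=S$ whenever $4\lambda_n/\kappa_S\le t_n<\frac12\min_{j\in S}|\beta_j|$.
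\end{enumerate}
\end{theorem}

The main result says that, for rough links, this method succeeds whenever any method does.

\begin{theorem}[Exact criteria]\label{t:crit}
Let $p$ be fixed, let $0\le\alpha<1/2$, and let $P_0$ satisfy (X) and (C).
\begin{enumerate}
\item[(a)] $\beta$ is root-$n$ estimable over $\mathcal P_\alpha(\mathbb S,\epsilon)$ for some $\epsilon>0$ if and only if
\[
b^\top g_0\notin\mathcal R_2\quad\text{for every }b\ne0.
\]
\item[(b)] Let $\theta_0\in\mathbb S$ and $\Theta_\epsilon=\{\theta\in\mathbb S:\|\theta-\theta_0\|\le\epsilon\}$. Then $\beta$ is root-$n$ estimable over $\mathcal P_\alpha(\Theta_\epsilon,\epsilon)$ for some $\epsilon>0$ if and only if $G_{\theta_0}$ is nonsingular under $P_0$. This condition is necessary even if $\theta=\theta_0$ is known.
\item[(c)] Suppose that $\alpha=0$ and that the criterion in (a) or (b) fails. Then for every $\epsilon>0$ there is $\delta_0>0$ such that, for every $n$ and every estimator, the supremum of $\mathbb P(\|\wh\beta-\beta\|\ge\delta_0)$ over the corresponding class is at least $1/3$.
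\end{enumerate}
When the criterion in (a) or (b) holds, the rate is attained by $\wh\beta^{\rm md}$ at some finite level.
\end{theorem}

\begin{remark}
The matrix $\Sigma$ does not enter either criterion. In (b), the neighbourhood of $\theta_0$ has a fixed radius. Sufficiency for $\alpha=0$ covers every H\"older class, but necessity is claimed only for $\alpha<1/2$.
\end{remark}

We now identify the best attainable covariance. Fix a centre $(P_0,\beta_0,\theta_0,m_0)$ and write $U=U_{\theta_0}$. Let $T$ be the closed span in $L^2$ of the functions of $U$ and of the variables $m_0'(U)\langle\gamma,\cX\rangle$, $\gamma\in\mathcal H$. Let $W_*$ be the residual of $g_0$ after projecting each entry on $T$, and put $I_*=\E W_*W_*^\top$.

Let $\mathcal N_\alpha(\epsilon)$ be the set of laws (\ref{model}) with independent $\mathrm N(0,1)$ errors and
\[
P\in\mathcal D(\epsilon),\qquad \|\beta-\beta_0\|\le\epsilon,\qquad \theta\in\Theta_\epsilon,\qquad \|m-m_0\|_{(\alpha)}\le\epsilon.
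\]
For a bounded Lipschitz loss $\mathcal L\ge0$ with convex symmetric sublevel sets, put
\[
\mathcal M_n(\epsilon)=\inf_{\wh\beta}\ \sup_{\mathcal N_\alpha(\epsilon)}\E\,\mathcal L\{\sqrt n(\wh\beta-\beta)\}.
\]

\begin{theorem}[Information bound]\label{t:info}
Let $p$ be fixed and $0\le\alpha<1/2$. Assume (X), and let $\cX$ be Gaussian with injective covariance. Suppose that $m_0$ is nonconstant with a bounded continuous derivative, and that $G_{\theta_0}$ is nonsingular. Then $I_*$ is nonsingular and
\[
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\mathcal M_n(\epsilon)
=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\mathcal M_n(\epsilon)
=\E\,\mathcal L(Z),\qquad Z\sim\mathrm N(0,I_*^{-1}).
\]
\end{theorem}

\begin{remark}
Projecting $\X$ on $T$, as in Carroll et al.\ (1997), gives the semiparametric information $\Sigma+I_*$. Thus the root-$n$ rate survives a rough neighbourhood of a smooth link, but all of $\Sigma$ is lost. What remains has the form of the bound of Chamberlain (1987) for the restriction $\E(\varepsilon|\cX)=0$. The estimators used to prove the upper bound in Theorem \ref{t:info} are tuned to the centre.
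\end{remark}

The next result concerns a fixed law and an estimator that knows nothing about the direction. Put $g_S=\E(\X_S|\cX)$ and
\[
\mathcal E=\{\theta\in\mathbb S:\ b^\top g_S\text{ is a nonconstant function of }U_\theta\text{ for some }b\in\R^s\}.
\]

\begin{theorem}[All but finitely many directions]\label{t:all}
Assume (X) and (C), and let $s\ge1$.
\begin{enumerate}
\item[(a)] $\mathcal E$ consists of at most $s$ pairs $\pm\theta$, and this number can be attained.
\item[(b)] Suppose that $\beta_S$, $\theta$, $m$ and the law of $(Y,\X_S,\cX)$ do not depend on $n$, and that $m(U_\theta)$ is square integrable and nonconstant. Suppose also that $\log p\le\sqrt n$, that $\E(\varepsilon^2|\X,\cX)\le C$, that the smallest eigenvalue of $\Sigma$ is at least $c$, and that $0<t_0<\min_{j\in S}|\beta_j|$. If $\theta\notin\mathcal E$, then
\[
\mathbb P(\wh S=S)\to1\qquad\text{and}\qquad\|\wh\beta^{\rm ad}-\beta\|=O_p(n^{-1/2}).
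\]
\end{enumerate}
\end{theorem}

\begin{remark}
At every $\theta\in\mathcal E$ the matrix $G_\theta$ is singular, so locally uniform root-$n$ estimation fails there. Part (b) is a pointwise statement. By Theorem \ref{t:crit}, it cannot be made locally uniform when some nontrivial combination $b^\top g_S$ is constant.
\end{remark}

Finally, the curve need not be fully observed.

\begin{corollary}\label{c:two}
Let $\cX$ be a continuous Gaussian process on $[0,1]$ and $\mathcal H=L^2[0,1]$. Suppose that it is observed only through $\xi=(\cX(t_1),\cX(t_2))^\top+e$. Here the pair of values is nondegenerate, and the Gaussian noise $e$ is independent of $(Y,\X,\cX)$. Fix $p$, take $p+2$ test functions with disjoint supports, and let $\mathcal V$ be the unit circle.

Among the designs satisfying (X) with this law of $\cX$, those with $\kappa>0$ form an open dense set in total variation. At each of them $\wh\beta^{\rm md}-\beta=O_p(n^{-1/2})$, uniformly over all directions, links and errors with $\E(\varepsilon|\cX)=0$ and $\E R^2\le C$.
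\end{corollary}

\section{Examples}\label{s:ex}

\subsection{One scalar covariate}

Assume (C). If $g$ is a nonconstant function of $U_\gamma$, as in a logistic model for $X_1$, then criterion (a) of Theorem \ref{t:crit} fails. By Theorem \ref{t:all}(a), $\mathcal E=\{\pm\gamma\}$, so criterion (b) holds at every other direction.

If $X_1=\exp(-\|\cX\|^2)$, then $\Sigma=0$. Still, $\E(X_1|\xi^{(2)}=x)$ is positive and vanishes at infinity, so it is not a sum of two ridge functions. By Lemma \ref{l:ridge}, criterion (a) holds.

If $X_1$ is independent of the curve, then both criteria fail and $\mathcal E$ is empty. Theorem \ref{t:all} covers this case, but no estimator is uniformly root-$n$ consistent nearby.

\subsection{Many scalar covariates}

Let $d=3$ and $\E(X_j|\xi=x)=\frac14\sum_{k=1}^3\cos(3jx_k)$. Take the $L=3p$ test functions
\[
\psi_{jk}(x)=\sin(3jx_k)\prod_{i=1}^3(1+\cos x_i)^2\,1_{[-\pi,\pi]}(x_i).
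\]
Integration by parts and trigonometric orthogonality show that $A_{jk}(\X^\top b)$ is $c_jb_j$ times the $k$th coordinate vector, with $c_j\ge c$. For every plane $E$, some coordinate vector is at distance at least $3^{-1/2}$ from $E$. Hence $\kappa_S\ge c/\sqrt3$ for all $p$ and $S$. If $s^2\log(2p)=o(n)$, Theorem \ref{t:rate}(b) gives the linear model rate $\sqrt{s\log(2p)/n}$, up to a factor that may diverge arbitrarily slowly.

\subsection{Summary}

Under (X) and (C), and for rough links, locally uniform root-$n$ estimation of the linear part is decided by the shape of $\E(\X|\cX)$ alone. We have not treated curves with general non-Gaussian dependence, and we make no claim about estimating the link.

\appendix

\section{Proofs}

We use the lemmas of Appendix \ref{s:lem}. We also use the bound $\|\mu-\mu'\|/2$ on the total variation distance between $\mathrm N(\mu,I)$ and $\mathrm N(\mu',I)$.

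\subsection{Proof of Theorem \ref{t:rate}}

By (S), $\E(R|\xi=x)$ is a function of $v^\top x$. Hence $J_vM_l(R)=0$. Also $\|M_l(R)\|\le C$. Lemma \ref{l:mean} gives
\begin{align*}
E_n&:=\min_{v'\in\mathcal V_n}\mathcal Q(\beta,v')=O_p\big(\sqrt{\log(2L)/n}\big),\\
D_n&:=\max_{j,l}\|\wh M_l(X_j)-M_l(X_j)\|=O_p\big(\sqrt{\log(2pL)/n}\big).
\end{align*}
Consider any frame $(E,v,v')$, a vector $A$ and a symmetric matrix $B$. Both $\|J_EA\|$ and $|w^\top Bw'|$ are at most $\|J_v(A,B)\|$. By the symmetry of $B$, both are also at most $\|J_{v'}(A,B)\|$. Any two elements of $\mathcal V$ belong to a frame. The triangle inequality therefore yields
\begin{equation}\label{basic}
\wh N(b-b')\le\mathcal Q(b,v)+\mathcal Q(b',v'),\qquad b,b'\in\R^p,\quad v,v'\in\mathcal V.
\end{equation}
Moreover $|\wh N(b)-N(b)|\le D_n\|b\|_1$. Hence $(\kappa-pD_n)\|\wh\beta^{\rm md}-\beta\|_\infty\le2E_n$, which proves (a).

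In (b), with probability tending to one, $E_n\le\lambda_n$ and $4sD_n\le\kappa_S$. Then $\beta$ is feasible, so $\Delta=\wh\beta^{\rm sp}-\beta$ satisfies $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$ and $\|\Delta\|_1\le2s\|\Delta\|_\infty$. By (\ref{basic}),
\[
\kappa_S\|\Delta\|_\infty\le2\lambda_n+2sD_n\|\Delta\|_\infty.
\]
This gives the first bound and the selection statement. The second bound follows from $\|\Delta\|^2\le\|\Delta\|_1\|\Delta\|_\infty$. $\blacksquare$

\subsection{Proof of Theorem \ref{t:crit}}

\emph{Sufficiency.} The matrix $G_{\theta_0}$ is nonsingular exactly when no $b^\top g_0$ with $b\ne0$ is a function of $U_{\theta_0}$. So in both cases Lemma \ref{l:level} provides a level with $\kappa>0$ at $P_0$. The set $\mathcal V$ is the sphere in (a), and a cap around $v_d(\theta_0)$ in (b). The moments $M_l(X_j)=\E\{X_j\Psi_l(\xi)/q(\xi)\}$ vary by at most $C\epsilon$ over $\mathcal D(\epsilon)$. For small $\epsilon$, therefore, $\kappa$ stays bounded below, and in (b) the cap contains $v_d(\theta)$ for all $\theta\in\Theta_\epsilon$. Theorem \ref{t:rate}(a) applies.

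\emph{Necessity.} Let $b$ be a unit vector violating the criterion, and put $F=b^\top g_0$. Fix $\epsilon,t>0$. Choose directions $\theta_1,\theta_2$ and bounded Lipschitz functions $f_1,f_2$ with
\[
\|F-f_1(U_{\theta_1})-f_2(U_{\theta_2})\|_{L^2}\le1/(10t).
\]
In case (b), take $\theta_1=\theta_2=\theta_0$. Apply Lemma \ref{l:mask} to the vector $2tb$ and the direction $\theta_2$. It gives a random design $P_n$ and a random function $k_n$. With this design, consider the two hypotheses
\[
(\beta,\theta,m)=\Big(0,\ \theta_1,\ \frac{2tf_1}{\sqrt n}\Big),\qquad
(\beta,\theta,m)=\Big(\frac{2tb}{\sqrt n},\ \theta_2,\ -\frac{2tf_2}{\sqrt n}+k_n\Big).
\]
Both belong to the class for large $n$. By the lemma, the second sample is within $o(1)$ in total variation of one with responses $2t\{F-f_2(U_{\theta_2})\}/\sqrt n+\varepsilon$. That sample is within $1/10$ of the first. Thus every estimator has error at least $t/\sqrt n$, with probability at least $0.45-o(1)$, under one of the two mixtures. Since $t$ is arbitrary, $\beta$ is not root-$n$ estimable.

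\emph{Part (c).} By Lemma \ref{l:ridge}(ii), the approximation of $F$ can be made arbitrarily accurate with measurable $f_1,f_2$ bounded by $2\sqrt p$. In case (b) we simply take $f_1(U_{\theta_0})=F$ and $f_2=0$.

Put $D=\gamma b^\top(\X-g_0)$. Apply Lemma \ref{l:couple} to the conditional law of $D$ given $\cX$ under $P_0$. The resulting functions $u,\varrho_1,\varrho_2$ depend measurably on $\cX$. Choose $\gamma\in(0,1)$ so small that $|\varrho_j-1|\le\min(\epsilon,1)$.

Let $\Xi$ be a step function with cells of length $\ell$ and independent values of density $\nu$. For $a>0$ and $\delta=a\gamma$, consider
\begin{align*}
&dP/dP_0=\varrho_1(\Xi(U_{\theta_1}),D),&&(\beta,\theta,m)=(0,\ \theta_1,\ \delta f_1+a\Xi),\\
&dP/dP_0=\varrho_2(\Xi(U_{\theta_2}),D),&&(\beta,\theta,m)=(\delta b,\ \theta_2,\ -\delta f_2+a\Xi).
\end{align*}
Both designs lie in $\mathcal D(\epsilon)$. The mean of $\|m\|_{(0)}^2$ over $\Xi$ is at most $Ca^2$. We fix $a$, independently of $n$, $\ell$ and the $f_j$, so that $\|m\|_{(0)}\le1$ with probability at least $0.95$.

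Fix $n$ and let $\ell\to0$. With probability tending to one, the $n$ indices fall in distinct cells. The two mixtures therefore converge in total variation to independent samples with design $P_0$ and responses
\[
\delta f_1(U_{\theta_1})+a(V+D)+\varepsilon\qquad\text{and}\qquad
\delta b^\top\X-\delta f_2(U_{\theta_2})+aV+\varepsilon.
\]
In both, $V$ has conditional density $\nu+Du$ given $(\X,\cX)$. The two responses differ by $\delta\{F-f_1(U_{\theta_1})-f_2(U_{\theta_2})\}$. Choosing first the approximation and then $\ell$, we bring the mixtures within distance $1/10$. The error is then at least $\delta/2$ with probability at least $0.45$ under one mixture. Removing the prior mass $0.05$ outside the class proves (c). $\blacksquare$

\subsection{Proof of Theorem \ref{t:info}}

By Gaussianity, every element of $T$ has the form $f(U)+m_0'(U)\Lambda$, with $\Lambda$ centred Gaussian and independent of $U$. The two terms are orthogonal and $\E m_0'(U)^2>0$, so this form is preserved under limits. Such a variable is bounded only if $\Lambda=0$. Hence $b^\top I_*b=0$ implies $b^\top G_{\theta_0}b=0$, and $I_*$ is nonsingular.

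\emph{Lower bound.} Choose bounded Lipschitz $f_1,\dots,f_p$ and $\gamma_1,\dots,\gamma_p\perp\theta_0$ such that the vector $W$ with entries
\[
W_j=g_{0j}-f_j(U)-m_0'(U)\langle\gamma_j,\cX\rangle
\]
is close to $W_*$ in $L^2$. Let $t$ range over a finite subset of $\R^p$, and let $\theta_{nt}$ be the normalization of $\theta_0-n^{-1/2}\sum_jt_j\gamma_j$. Lemma \ref{l:mask} gives one random design $P_n$ and functions $k_{nt}$. Use this design with
\[
\beta=\beta_0+n^{-1/2}t,\qquad\theta=\theta_{nt},\qquad m=m_0-n^{-1/2}\sum_jt_jf_j+k_{nt}.
\]
These laws lie in $\mathcal N_\alpha(\epsilon)$ for large $n$. By dominated convergence,
\[
\sqrt n\{m_0(U_{\theta_{nt}})-m_0(U)\}\to-m_0'(U)\sum_jt_j\langle\gamma_j,\cX\rangle,\qquad f_j(U_{\theta_{nt}})\to f_j(U)
\]
in $L^2$. Together with the lemma, this shows that each mixture is within $o(1)$ in total variation of the model
\[
Y_i-\X_i^\top\beta_0-m_0(U_i)=n^{-1/2}t^\top W(\cX_i)+\varepsilon_i.
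\]
Here the joint law of the covariates does not depend on $t$. Given the covariates, this is a Gaussian shift experiment whose information converges in probability to $I=\E WW^\top$.

The minimax risk for the mean of $\mathrm N(t,I^{-1})$ is $\E\mathcal L\{\mathrm N(0,I^{-1})\}$, and it is approached on finite sets of $t$ (van der Vaart 1998, Chapter 8). Enlarging the finite set and letting $W\to W_*$ proves the lower bound for every $\epsilon$.

\emph{Upper bound.} By Lemma \ref{l:dense}, choose a large $d$ and fields $F_1,\dots,F_p\in\mathcal F_d$ such that $W=(\dv F_j/q)_{j\le p}(\xi^{(d)})$ is close to $W_*$. For a unit vector $v'$, let
\[
W^{v'}_j=\{\dv(J_{v'}F_j)/q\}(\xi^{(d)}).
\]
This is linear in $J_{v'}$ with bounded coefficients, and $W^v=W$ for $v=v_d(\theta_0)$.

Write $r=m(U_\theta)$ and $r_0=m_0(U)$, so that $\|r-r_0\|_{L^2}\le C\epsilon$ on $\mathcal N_\alpha(\epsilon)$. For every $v'$, the definition of $\mathcal F_d$ gives
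\[
\E W_j^{v'}r_0=-v^\top J_{v'}\int m_d'(v^\top x)F_j(x)\,dx=0.
\]
Also $\E W^{v'}r=0$ for $v'=v_d(\theta)$. Hence $\E W^{v'}(r-r_0)$ vanishes at $v_d(\theta)$, and it is Lipschitz in $J_{v'}$ with constant $C\epsilon$.

For small $\epsilon$, the proof of Theorem \ref{t:crit}(b) gives a uniformly root-$n$ estimator $\wh\beta^{\rm md}$. We may take $d$ and $L$ so large that $(M_1,\dots,M_L)(r_0)\ne0$. Then $(M_1,\dots,M_L)(r)$ has rank one and stays away from zero. A leading left singular vector $\wh v$ of $(\wh M_1,\dots,\wh M_L)(Y-\X^\top\wh\beta^{\rm md})$ therefore satisfies $J_{\wh v}-J_{v_d(\theta)}=O_p(n^{-1/2})$, uniformly.

Let $\mathbb P_n$ denote the sample mean, and let $\wh\beta$ solve $\mathbb P_nW^{\wh v}(Y-r_0-\X^\top\wh\beta)=0$. The preceding facts and Chebyshev's inequality give, uniformly,
\begin{align*}
\mathbb P_nW^{\wh v}\X^\top&=\E Wg_0^\top+O(\epsilon)+o_p(1),\\
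\sqrt n\,\mathbb P_nW^{\wh v}(\varepsilon+r-r_0)&=\sqrt n\,\mathbb P_nW\varepsilon+\epsilon\,O_p(1)+o_p(1).
\end{align*}
The law of $\sqrt n\,\mathbb P_nW\varepsilon$ is the same throughout the class, and it tends to $\mathrm N(0,\E WW^\top)$. As $n\to\infty$ and then $\epsilon\to0$, the maximal risk thus tends to that of a centred normal law with covariance
\[
(\E Wg_0^\top)^{-1}\,\E WW^\top\,(\E g_0W^\top)^{-1}.
\]
This tends to $I_*^{-1}$ as $W\to W_*$. $\blacksquare$

\subsection{Proof of Theorem \ref{t:all}}

(a) Suppose that $\theta_1,\dots,\theta_{s+1}\in\mathcal E$ are pairwise nonparallel, with corresponding vectors $b_i\in\R^s$. There is a nontrivial relation $\sum_ic_ib_i=0$. Conditioning on $\xi^{(d)}$ gives $\sum_ic_if_i(v_i^\top x)=0$ almost everywhere, with bounded $f_i$. For large $d$, the $v_i$ are pairwise nonparallel and the $f_i$ are nonconstant.

Fix $i$ with $c_i\ne0$ and mollify the identity. For each $j\ne i$, differentiate along a vector orthogonal to $v_j$ but not to $v_i$. The mollified $f_i$ has zero derivative of order $s$. It is bounded, so it is constant. Hence $f_i$ is constant, a contradiction. The bound is attained by $g_j=\frac12\tanh\langle e_j,\cX\rangle$, $j\le s$.

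(b) By Lemma \ref{l:pilot}, $\widetilde\beta$ is consistent and $\mathbb P(\wh S=S)\to1$. We may therefore restrict $\X$ and $g$ to $S$.

Consider the operator $b\mapsto(2^{-l}\Cov(\X^\top b,\phi_l(\cX)))_l$ into $\ell^2$. Its kernel is $\{b:b^\top g\text{ is constant}\}$. Let $\Pi$ project onto this kernel. The sample version of the operator has error $O_p(n^{-1/2})$, and the nonzero singular values are fixed. Hence $\wh\Pi-\Pi=O_p(n^{-1/2})$. Since $\Pi\Cov(\X,R)=\Cov(\Pi g,m(U_\theta))=0$, the additional term of $\mathcal Q^+$ is $O_p(n^{-1/2})$ at $\beta$.

Let $\mathcal B=\{b:\|b\|_\infty=1,\ \Pi\Var(\X)b=0\}$. Suppose that $b^\top g$ is a function of $U_\theta$ for some $b\in\mathcal B$. Since $\theta\notin\mathcal E$, it is constant. Then $\Pi b=b$, so $\Var(\X^\top b)=0$. This contradicts the assumption on $\Sigma$.

Lemma \ref{l:level}(ii) thus gives a level $k_0=(d,L)$ at which $N>0$ on $\mathcal B$ for the cap $\mathcal V(v_d(\theta),1/L)$. Since $m(U_\theta)$ is nonconstant, we may take $d$ and $L$ so large that also $(M_1,\dots,M_L)(R)\ne0$. By compactness, $N(b)+\|\Pi\Var(\X)b\|$ is bounded below on $\|b\|_\infty=1$. At this level $\widetilde\sigma_{k_0}$ has a positive limit, and the estimated cap is contained in $\mathcal V(v_d(\theta),1/L)$ with probability tending to one.

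It follows that, with probability tending to one, the largest score in step 4 exceeds a constant $c_0>0$. On this event $\wh k\le\log_2(1/c_0)$ and $\min(\widetilde\sigma_{\wh k},\wh\kappa_{\wh k})\ge c_0$.

Among these finitely many levels, those with $(M_1,\dots,M_L)(R)=0$ have $\widetilde\sigma_k=o_p(1)$, and are chosen with probability tending to zero. At the others, the estimated cap contains $v_d(\theta)$ with probability tending to one. There (\ref{basic}) and the triangle inequality give
\[
\wh\kappa_k\|\wh\beta_k-\beta\|_\infty\le2\min_{v\in\mathcal V_n}\mathcal Q^+(\beta,v)=O_p(n^{-1/2}).\qquad\blacksquare
\]

\subsection{Proof of Corollary \ref{c:two}}

Joint Gaussianity of $(U_\theta,\xi)$ gives (S), so the rate follows from Theorem \ref{t:rate}(a). The set $\{\kappa>0\}$ is open because the moments are continuous in total variation.

For density, we first show that $f\mapsto(B_l(f(\cX)))_{l\le L}$ maps the bounded functions onto all $L$-tuples of symmetric matrices. Otherwise there are symmetric $C_l$, not all zero, such that $\chi=\sum_l\operatorname{tr}(C_l\nabla^2\psi_l)$ satisfies $\E\{(\chi/q)(\xi)|\cX\}=0$. Gaussian convolution is injective, so $\chi=0$. The supports are disjoint, so each summand vanishes. Taking Fourier transforms gives $C_l=0$, a contradiction.

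Now mix any design, with an arbitrarily small weight, with the designs of the form $\X=(f_1(\cX),\dots,f_p(\cX))^\top$, $|f_j|\le1$. The arrays $(B_l(X_j))_{l,j}$ so obtained cover an open set. If $\kappa=0$, then
\[
\sum_jb_jw^\top B_l(X_j)w'=0,\qquad l=1,\dots,p+2,
\]
for some unit vectors $b,w,w'$. These equations define subspaces of codimension $p+2$, indexed smoothly by a manifold of dimension $p+1$. Their union has Lebesgue measure zero. Hence some mixture has $\kappa>0$. $\blacksquare$

\section{Technical lemmas}\label{s:lem}

\subsection{Sampling errors}

We use the following form of Nemirovski's inequality (B\"uhlmann and van de Geer 2011, Lemma 14.24). For the mean $\mathbb P_n$ of $n$ independent copies of $(Z_1,\dots,Z_k)$,
\begin{equation}\label{nem}
\E\max_{j\le k}|\mathbb P_nZ_j-\E Z_j|\le\big\{8\log(2k)\,\E\max_jZ_j^2/n\big\}^{1/2}.
\end{equation}

\begin{lemma}\label{l:mean}
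Let $q$ be as in (S). Let $Z_1,\dots,Z_k$ be functions of one observation that vanish when $\xi\notin\Omega$, with $\E\max_jZ_j^2\le C$. Then, uniformly,
\[
\max_{j\le k}\Big|\frac1{n_1}\sum_{i\le n_1}\frac{Z_{ji}}{\wh q(\xi_i)}-\E\frac{Z_j}{q(\xi)}\Big|=O_p\big(\sqrt{\log(2k)/n}\big).
\]
\end{lemma}

\noindent\textit{Proof.} On $\Omega$, the bias of $\wh q$ is $O(h^{d+1})$ and its variance is $O(1/(nh^d))$. Both are $o(n^{-1/2})$. Bernstein's inequality on a polynomial grid, with the Lipschitz property of $K$, gives $\sup_\Omega|\wh q-q|=o_p(1)$. We work on the event that $\wh q\ge c/2$ on $\Omega$.

Put $f_j(x)=\E(Z_j|\xi=x)$. The envelope $\bar f=\max_j|f_j|$ vanishes outside $\Omega$ and is bounded in $L^2(dx)$. Given $\wh q$, inequality (\ref{nem}) lets us replace the sample means by $\int f_jq/\wh q$. Now
\[
\int f_j\Big(\frac q{\wh q}-1\Big)=-\int\frac{f_j}q(\wh q-\E\wh q)-\int\frac{f_j}q(\E\wh q-q)+\int\frac{f_j(\wh q-q)^2}{q\wh q}.
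\]
Bounding $|f_j|$ by $\bar f$ shows that the last two terms are $o_p(n^{-1/2})$, uniformly in $j$. The first is a centred sample mean. Its envelope is the convolution of $\bar f/q$ with $h^{-d}|K(-\cdot/h)|$, which is bounded in $L^2$ by Young's inequality. Apply (\ref{nem}) again. $\blacksquare$

\begin{lemma}\label{l:pilot}
Under the conditions of Theorem \ref{t:all}(b), $\|\widetilde\beta-\beta\|=o_p(1)$.
\end{lemma}

\noindent\textit{Proof.} Let $\mathbf X$ and $\mathbf G$ be the matrices with rows $\X_i^\top$ and $g(\cX_i)^\top$. Let $\mathbf r$ and $\boldsymbol\varepsilon$ be the vectors of values of $m(U_\theta)$ and $\varepsilon$. Let $\mathbf H$ project onto the span of the vectors $(\phi_l(\cX_i))_i$, $l\le\log n$.

For large $n$, $\beta$ is feasible and $\Delta=\widetilde\beta-\beta$ satisfies $\|\Delta\|_1\le2\log n$. With $z=(I-\mathbf H)\mathbf X\Delta$, the definition of $\widetilde\beta$ gives
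\[
\|z\|^2\le2\|z\|\,\|(I-\mathbf H)\mathbf r\|+2\|\Delta\|_1\big(\|\mathbf X^\top\boldsymbol\varepsilon\|_\infty+\sqrt n\|\mathbf H\boldsymbol\varepsilon\|\big).
\]
The span of the $\phi_l$ is dense, so $\|(I-\mathbf H)\mathbf r\|^2=o_p(n)$. By (\ref{nem}), $\|\mathbf X^\top\boldsymbol\varepsilon\|_\infty=O_p(n^{3/4})$. Also $\E\|\mathbf H\boldsymbol\varepsilon\|^2\le C\log n$. Hence $\|z\|^2=o_p(n)$.

By (\ref{nem}), the largest entry of $\mathbf X^\top\mathbf X-\mathbf G^\top\mathbf G-n\Sigma$ in absolute value is $O_p(n^{3/4})$. Condition on the curves, and apply Hoeffding's inequality to an orthonormal basis of the range of $\mathbf H$. This shows that the largest column norm of $\mathbf H(\mathbf X-\mathbf G)$ is $O_p(n^{1/4}\sqrt{\log n})$. Therefore
\[
\|z\|^2\ge\|\mathbf X\Delta\|^2-\big(\|\mathbf G\Delta\|+\|\mathbf H(\mathbf X-\mathbf G)\Delta\|\big)^2=n\Delta^\top\Sigma\Delta+o_p(n).
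\]
The eigenvalue condition completes the proof. $\blacksquare$

\subsection{Ridge functions}

Condition (C) is in force from now on. A frame \emph{annihilates} a function $f$ on $\R^d$ if $\partial_zf=0$ for all $z\perp E$ and $\partial_w\partial_{w'}f=0$, in the sense of distributions. For $f=\E(\X^\top b|\xi^{(d)}=\cdot)$, this means that $J_EA_l(\X^\top b)$ and $w^\top B_l(\X^\top b)w'$ vanish for all $l\ge1$.

\begin{lemma}\label{l:ridge}
(i) If a frame annihilates a bounded $f$, then $f=f_1(v^\top x)+f_2(v'^\top x)$ almost everywhere, with $|f_1|,|f_2|\le2\sup|f|$.

(ii) If $F\in\mathcal R_2$ is bounded, then $\E(F|\xi^{(d)})$ has this form for every $d\ge2$. These variables converge to $F$ in $L^2$.
\end{lemma}

\noindent\textit{Proof.} (i) The first equations make $f$ a function on $E$. If $v'=\pm v$, every mollification of $f$ is bounded and affine along $w$. It is therefore constant along $w$, and $f$ is a function of $v^\top x$.

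Otherwise use the coordinates $y=v^\top x$ and $z=v'^\top x$. The last equation becomes $\partial_y\partial_zf=0$. By mollification,
\[
f(y,z)=f(y,z')+f(y',z)-f(y',z')
\]
for almost all $(y,z,y',z')$. Integrate over $(y',z')\in[0,1]^2$.

(ii) By Remark \ref{r:ass}, conditioning on $\xi^{(d)}$ turns a sum of two ridge functions into a sum of two ridge functions on $\R^d$. Such a sum is annihilated by some frame. Convergence in $L^2$ implies local convergence in $L^1(dx)$, and the frames are compact. So some frame annihilates $\E(F|\xi^{(d)}=\cdot)$, and (i) applies. The last statement is martingale convergence. $\blacksquare$

\begin{lemma}\label{l:tail}
Let $\theta\in\mathbb S$ and $U_d=\E(U_\theta|\xi^{(d)})$. If $f_d(U_d)$ converges weakly in $L^2$ to $F$ along a sequence $d\to\infty$, then $F$ is a function of $U_\theta$.
\end{lemma}

\noindent\textit{Proof.} For $d\ge j$, the variable $U_d=U_\theta-\sum_{k>d}\tau_k\zeta_k$ is a function of $(U_\theta,(\zeta_k)_{k>j})$. Closed subspaces are weakly closed, so the same holds for $F$, for every $j$.

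Choose $j_0$ with $\tau_{j_0}\ne0$. Given $(\zeta_k)_{k>j_0}$, the variable $U_\theta$ has an everywhere positive density. The joint law of the two is therefore equivalent to the product of its marginals. Write $F=\Phi(U_\theta,(\zeta_k)_{k>j_0})$. By Fubini's theorem, for almost every $u$ the variable $\Phi(u,\cdot)$ is almost surely a function of $(\zeta_k)_{k>j}$, for every $j$. By Kolmogorov's zero--one law it is constant. $\blacksquare$

\begin{lemma}\label{l:level}
Assume (X), and let $\mathcal B\subset\R^p$ be compact.

(i) Suppose that $b^\top g\notin\mathcal R_2$ for all $b\in\mathcal B$. Then $N>0$ on $\mathcal B$ at some level, with $\mathcal V$ the whole sphere.

(ii) Suppose that no $b^\top g$, $b\in\mathcal B$, is a function of $U_\theta$. Then, for every large $d$ and every $L\ge L_0(d)$, we have $N>0$ on $\mathcal B$ with $\mathcal V=\mathcal V(v_d(\theta),1/L)$.
\end{lemma}

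\noindent\textit{Proof.} In case (i) consider all frames. In case (ii) consider those with $v,v'\in\{\pm v_d(\theta)\}$. Suppose that, for infinitely many $d$, such a frame annihilates $\E(\X^\top b_d|\xi^{(d)}=\cdot)$ for some $b_d\in\mathcal B$. Along a subsequence $b_d\to b$, and these conditional means converge to $b^\top g$ in $L^2$. In case (i), Lemma \ref{l:ridge}(i) gives $b^\top g\in\mathcal R_2$. In case (ii), Lemmas \ref{l:ridge}(i) and \ref{l:tail} make $b^\top g$ a function of $U_\theta$. Both are excluded.

Now fix a large $d$. For each $L$, consider the pairs made of $b\in\mathcal B$ and a frame of the stated set $\mathcal V$ for which
\[
J_EA_l(\X^\top b)=0,\qquad w^\top B_l(\X^\top b)w'=0,\qquad l\le L.
\]
These sets of pairs are compact and decrease with $L$. We have just shown that their intersection is empty. Hence they are empty for all large $L$. $\blacksquare$

\medskip
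In the setting of Theorem \ref{t:info}, let $d$ be large, put $v=v_d(\theta_0)$, and write $\E\{m_0(U)|\xi^{(d)}=x\}=m_d(v^\top x)$. Let $\mathcal F_d$ be the space of smooth compactly supported fields $F:\R^d\to v^\perp$ with $\int m_d'(v^\top x)F(x)\,dx=0$.

\begin{lemma}\label{l:dense}
Let $W$ be a square integrable function of $\cX$ orthogonal to $T$. Its distance in $L^2$ to $\mathcal W_d=\{(\dv F/q)(\xi^{(d)}):F\in\mathcal F_d\}$ tends to zero as $d\to\infty$.
\end{lemma}

\noindent\textit{Proof.} Let $\chi_d$ be the projection of $W$ on the orthogonal complement of $\mathcal W_d$ within the square integrable functions of $\xi^{(d)}$. Since $\E(W|\xi^{(d)})\to W$, it suffices to prove that $\E\chi_d^2=\E W\chi_d\to0$.

On fields with values in $v^\perp$, the functional $F\mapsto\int\chi_d\dv F$ vanishes on the kernel of the finite-rank map $F\mapsto\int m_d'F$. Hence, for some vector $a$,
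\[
\int\chi_d\dv F=-a^\top\int m_d'F=\int m_d'(v^\top x)\,a^\top x\,\dv F.
\]
So $\chi_d-m_d'(v^\top x)\,a^\top x$ is a function of $v^\top x$. Now $m_d'(v^\top\xi^{(d)})$ is a multiple of $\mu_d=\E\{m_0'(U)|\xi^{(d)}\}$, which is a function of $U_d$. We can therefore write
\[
\chi_d=f_d(U_d)+\mu_d\Lambda_d,
\]
where $\Lambda_d$ is a centred affine form in $\xi^{(d)}$, independent of $U_d$.

The two terms are orthogonal, and $\E\mu_d^2\to\E m_0'(U)^2>0$. So $f_d(U_d)$ and $\Lambda_d$ are bounded in $L^2$, and the Gaussian $\Lambda_d$ is also bounded in $L^4$. By Lemma \ref{l:tail}, $\E Wf_d(U_d)\to0$. Next, $m_0'(U)\Lambda_d\in T$ is orthogonal to $W$. Finally $\mu_d\to m_0'(U)$ in $L^4$, so $\{\mu_d-m_0'(U)\}\Lambda_d\to0$ in $L^2$. $\blacksquare$

\subsection{Rough links as hidden confounders}

\begin{lemma}\label{l:mask}
Let $P_0$ satisfy (X) and (C), and put $\eta=\X-g_0$. Fix $\epsilon>0$, $0\le\alpha<1/2$, finitely many vectors $t_j\in\R^p$, and convergent sequences $\theta_{nj}\in\mathbb S$. There are a random design $P_n\in\mathcal D(\epsilon)$ and random functions $k_{nj}$ with the following properties.

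First, $\sup|k_{nj}|$ and $\|k_{nj}\|_{(\alpha)}$ are bounded by a deterministic sequence tending to zero. Second, draw $n$ observations from $P_n$ and independent $\mathrm N(0,1)$ errors. For each $j$, the total variation distance between the unconditional laws of
\[
\big(\X_i,\ \cX_i,\ n^{-1/2}t_j^\top\eta_i+k_{nj}(\langle\theta_{nj},\cX_i\rangle)+\varepsilon_i\big)_{i\le n}
\quad\text{and}\quad(\X_i,\cX_i,\varepsilon_i)_{i\le n}
\]
tends to zero.
\end{lemma}

\noindent\textit{Proof.} Take $\ell=n^{-a}$, with $a>1$ and $\alpha a<1/2$. With independent uniform signs $\sigma_{jk}$, define
\[
\Xi_j(u)=\sum_{k\in\mathbb Z}\sigma_{jk}\cos\{\pi(u-k)/2\}1_{\{|u-k|\le1\}}.
\]
These functions are uniformly bounded and Lipschitz. At every $u$ they have mean zero and variance one. Put $H_j=\Xi_j(U_{\theta_{nj}}/\ell)$ and
\[
\frac{dP_n}{dP_0}=1+\gamma\sum_jH_j\,t_j^\top\eta,\qquad k_{nj}=-\frac{\Xi_j(\cdot/\ell)}{\gamma\sqrt n}.
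\]
Since $\eta$ is bounded and centred given $\cX$, we have $P_n\in\mathcal D(\epsilon)$ for a small fixed $\gamma>0$. The norms of $k_{nj}$ are $O(\ell^{-\alpha}n^{-1/2})=o(1)$. The term added to $\varepsilon_i$ is $Z_i/\sqrt n$, where $Z_i=t_j^\top\eta_i-H_{ij}/\gamma$ is bounded.

Call $i$ isolated if, in each of the finitely many directions, its index is farther than $2\ell$ from those of all other observations. The indices have uniformly bounded densities. So the expected number of other observations is $O(n^2\ell)=o(n)$. Deleting their terms $Z_i/\sqrt n$ changes the law by $o(1)$ in total variation.

The signs attached to an isolated observation occur in no other observation. Given all the covariates, the variables $Z_i$ with $i$ isolated are therefore independent. Bayes' formula gives $\E(H_{ij}|\text{covariates})=\gamma t_j^\top\eta_i$, so they are also centred. The conditional chi-square distance of $Z_i/\sqrt n+\varepsilon_i$ from $\mathrm N(0,1)$ is
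\[
\E\exp(Z_iZ_i'/n)-1=O(n^{-2}),
\]
where $Z_i'$ is a conditionally independent copy. For the product law it is $O(1/n)$. $\blacksquare$

\medskip
Theorem \ref{t:crit}(c) requires matching whole distributions rather than means. The last lemma writes any small centred variable as the difference of two variables with one fixed law.

\begin{lemma}\label{l:couple}
There are a positive density $\nu$ with finite variance and constants $C,\rho_0$ with the following property. Let $\mu$ be a centred law on $[-\rho,\rho]$, with $\rho\le\rho_0$. There is a function $u$, depending measurably on $\mu$, such that $\{\nu(x)+tu(x)\}\,dx\,\mu(dt)$ is the law of a pair $(V,D)$ with
\[
D\sim\mu,\qquad V\sim\nu,\qquad V+D\sim\nu.
\]
The conditional densities of $D$ with respect to $\mu$, given $V+D=y$ and given $V=x$, are
\[
\varrho_1(y,t)=\frac{\nu(y-t)+tu(y-t)}{\nu(y)},\qquad\varrho_2(x,t)=1+\frac{tu(x)}{\nu(x)}.
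\]
They satisfy $|\varrho_j-1|\le C\rho$.
\end{lemma}

\noindent\textit{Proof.} Let $\omega$ be the density proportional to $(1+x^2)^{-2}$. Let $\varphi$ be a density whose Fourier transform is smooth and compactly supported. Put $\nu=\omega*\varphi$. The ratio $\omega(x-y)/\omega(x)$ and its inverse are at most $4(1+y^2)^2$. Fourier inversion gives $\int(1+y^2)^2|\varphi^{(k)}(y)|\,dy\le C^{k+1}$. Hence $\nu$ is comparable to $\omega$, and $|\nu^{(k)}|\le C_1^k\nu$ for all $k\ge1$.

If $\sigma^2=\int t^2d\mu=0$, take $u=0$. Otherwise define two averages over shifts of size at most $\rho$:
\begin{align*}
\mathcal A_1f(y)&=\frac2{\sigma^2}\int t^2\int_0^1(1-z)f(y-zt)\,dz\,\mu(dt),\\
\mathcal A_2f(y)&=\frac1{\sigma^2}\int t^2\int_0^1f(y-zt)\,dz\,\mu(dt).
\end{align*}
Set $u=\frac12\sum_{k\ge0}(I-\mathcal A_2)^k\mathcal A_1\nu'$. By the mean value theorem,
\[
|(I-\mathcal A_2)^k\mathcal A_1\nu'(y)|\le\rho^k\sup_{|y'-y|\le(k+1)\rho}|\nu^{(k+1)}(y')|\le\rho^k(C_1e^{C_1\rho})^{k+1}\nu(y).
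\]
For small $\rho_0$, the series and its derivative therefore converge, and $|u|\le C\nu$. Each term integrates to zero, and $\mathcal A_2u=\frac12\mathcal A_1\nu'$.

Thus the stated measure is a probability law with marginals $\nu$ and $\mu$. By Taylor's formula, the density of $V+D$ is
\[
\int\{\nu(y-t)+tu(y-t)\}\,\mu(dt)=\nu(y)+\tfrac12\sigma^2\mathcal A_1\nu''(y)-\sigma^2\mathcal A_2u'(y)=\nu(y).
\]
The bounds on $\varrho_j$ follow from $|u|+|\nu'|\le C\nu$. $\blacksquare$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\small
\item Balasubramanian, K., M\"uller, H.-G. and Sriperumbudur, B. K. (2022). Functional linear and single-index models: a unified approach via Gaussian Stein identity. arXiv:2206.03975.
\item B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.
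\item Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. \emph{J. Amer. Statist. Assoc.} 92, 477--489.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Dalalyan, A. S., Juditsky, A. and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. \emph{J. Mach. Learn. Res.} 9, 1647--1678.
\item Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.} 5, 175--191.
\item Escanciano, J. C., Jacho-Ch\'avez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. \emph{Quant. Econ.} 7, 561--589.
\item Gao, W. Y. and Wang, R. (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.
\item Gautier, E. and Tsybakov, A. B. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.
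\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item H\"ardle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. \emph{J. Amer. Statist. Assoc.} 84, 986--995.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. \emph{J. Econometrics} 136, 189--211.
\item Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} 87, 1025--1039.
\item Novo, S., Aneiros, G. and Vieu, P. (2021). Sparse semiparametric regression when predictors are mixture of functional and high-dimensional variables. \emph{TEST} 30, 481--504. arXiv:2401.14841.
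\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, G., Feng, X.-N. and Chen, M. (2016). Functional partial linear single-index model. \emph{Scand. J. Stat.} 43, 261--274.
\item Wang, J.-L., Xue, L., Zhu, L. and Chong, Y. S. (2010). Estimation for a partial-linear single-index model. \emph{Ann. Statist.} 38, 246--274.
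\end{list}

\end{document}
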